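# RELEASING FORECASTS FOR UNKNOWN DECISIONS: NEARLY SHARP LIMITS ON IMPROVING SAMPLED COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counts of labels sampled from a forecast limit what the forecast reveals beyond the true class probabilities. We determine, up to logarithms, how much disclosure a release designed for the recipient's decision can save over such counts. Consider $k$ classes, forecasts with log-loss regret at most $\epsilon$, and an excess-disclosure budget $\delta$ with $\sqrt\epsilon\le\delta\le1/4$. Put $n=\delta^2/\epsilon$ and $m=\min\{\sqrt k,n\}$. On every decision problem with losses in $[0,1]$, counts of $\lceil nm\rceil$ labels match the worst-case regret of the best release within the budget, up to a universal factor and an additive $O(1/n)$. Their excess disclosure is at most $\delta\sqrt m$. Conversely, for large $m$, every release with this property has excess disclosure $\Omega(\min\{1,\delta\sqrt m/\log m\})$. The lower bound uses a random decision problem and a release built for it. When $n$ is large and $k\ge n+2$, it also shows that any fixed release within the budget has constant regret on some problem where another release within the budget has regret $O(\log n/\sqrt n)$.

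## 1 INTRODUCTION

A hospital that shares predicted diagnoses may not know how they will be used. One recipient chooses a treatment, while another chooses which tests to omit. Randomizing the forecast protects other attributes of the patient, but the best randomization can depend on the decision. The hospital needs to know what it gives up by using one release for all recipients.

Anonymous (2027) measures the *excess disclosure* of a release relative to the true class probabilities. That paper finds the sharp tradeoff with log-loss regret for two classes. For a fixed number of classes, it shows that counts of sampled labels attain the optimal rate. Its bound lets a holder with forecast regret $\epsilon$ and disclosure budget $\delta$ publish about $n=\delta^2/\epsilon$ labels. These results leave open whether another release can be much more useful when the number of classes grows and the recipient has a different loss.

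There is room for a large improvement. The budget only requires similar outputs for forecasts at Hellinger distance of order $1/\sqrt n$. Estimating a forecast on $k$ classes to that accuracy takes about $nk$ labels. A holder who sees the whole forecast could therefore compute something that $n$ labels do not determine.

We show that the right number of labels is $\min\{n\sqrt k,n^2\}$, up to logarithms, when $\sqrt\epsilon\le\delta\le1/4$. With this many labels, a recipient matches every release within the budget on every decision problem with losses in $[0,1]$. The comparison is in worst-case regret, up to a universal factor and an additive $O(1/n)$. In particular, $n^2$ labels suffice for any number of classes.

The lower bound holds for every release chosen before the decision problem. Thus sampled counts are nearly optimal among releases that must serve all decisions in this sense. For large $k\le n^2$ with $\delta k^{1/4}\le1/4$, not knowing the decision multiplies the necessary disclosure by $k^{1/4}$, up to a factor of order $\log k$.

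## 2 DECISIONS AND DISCLOSURE

### 2.1 Forecasts and releases

We use the population model and disclosure measure of Anonymous (2027). A record has a label $Y\in\{1,\dots,k\}$ with $k\ge2$, true conditional class probabilities $Q^\star$, and a forecast $\widehat Q$. The class $\mathcal E_\epsilon$ contains all populations with $\mathbb E D_{\rm KL}(Q^\star\|\widehat Q)\le\epsilon$. A channel $K$ releases $R\sim K_{\widehat Q}$ in a standard Borel space, using private randomness.

For an attribute $S$ and a payoff $u$ with values in $[0,1]$, let $V_u(S;Z)$ be the best expected payoff of a rule that observes $Z$. The worst-case excess disclosure is

$$\mathfrak L_\epsilon(K)=\sup_{\mathcal E_\epsilon,\,S,\,u}\,[V_u(S;R)-V_u(S;Q^\star)]_+ .$$

An observer of $Q^\star$ can draw from $K_{Q^\star}$, so

$$\mathfrak L_\epsilon(K)\le\sup_{\mathcal E_\epsilon}\mathbb E\,{\rm TV}(K_{\widehat Q},K_{Q^\star}).\tag{1}$$

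The *count release* $\mathsf C_N$ publishes a ${\rm Multinomial}(N,\widehat Q)$ vector. As that paper shows, (1) and Pinsker's inequality give $\mathfrak L_\epsilon(\mathsf C_N)\le\sqrt{N\epsilon/2}$.

Throughout, we assume

$$0<\sqrt\epsilon\le\delta\le1/4,\qquad n=\delta^2/\epsilon .$$

Hence $n\ge1$ and $\epsilon\le1/n$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.2 Decision regret

The forecast is still assessed by log loss, but the recipient may have any bounded loss. A *decision problem* is a finite set $\mathcal A\subset[0,1]^k$, where action $a$ loses $a_y$ on label $y$. Its Bayes risk and regret are

$$B(q)=\min_{a\in\mathcal A}\langle a,q\rangle,\qquad D(q,a)=\langle a,q\rangle-B(q).$$

A decoder $\hat a$ maps the release to an action and may randomize. Define

$$U_\epsilon(K,\mathcal A)=\inf_{\hat a}\sup_{\mathcal E_\epsilon}\mathbb E\,D(Q^\star,\hat a(R)),\qquad
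U^\star_{\epsilon,\delta}(\mathcal A)=\inf_{K:\ \mathfrak L_\epsilon(K)\le\delta}U_\epsilon(K,\mathcal A).$$

The second quantity is the regret available to a holder who knows the problem. Our bounds do not depend on $|\mathcal A|$. Passing to finite nets extends the upper bounds to arbitrary sets of loss vectors in $[0,1]^k$, including proper scoring rules with that range.

### 2.3 Nearby forecasts

Let $\alpha(q,q')=\arccos\sum_i\sqrt{q_iq_i'}$ be the angle between $\sqrt q$ and $\sqrt{q'}$. For $N\ge1$, call a channel *$N$-stable* if

$$\alpha(q,q')\le\frac1{8\sqrt N}\quad\Longrightarrow\quad{\rm TV}(K_q,K_{q'})\le\frac12 .$$

The condition weakens as $N$ grows.

**Proposition 1** (Stability). *Every channel with $\mathfrak L_\epsilon(K)\le\delta$ is $n$-stable. The count release $\mathsf C_N$ is $N$-stable.*

*Proof.* We adapt the two-point argument of Anonymous (2027). Suppose $\alpha=\alpha(q,q')\le\sqrt\epsilon$. Let a fair bit select the forecast $q$ or $q'$, and let $Q^\star\propto\sqrt{qq'}$ be constant. The forecast regret is $-\log\cos\alpha\le\alpha^2\le\epsilon$. The release raises the accuracy of guessing the bit by ${\rm TV}(K_q,K_{q'})/2$, so this total variation is at most $2\delta$. Chaining $\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$ such steps along a great circle proves the first claim. For counts, the total variation is at most $\sqrt{1-\cos^{2N}\alpha}\le\sqrt N\alpha$. ∎

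## 3 LIMITS FOR A RELEASE THAT SERVES EVERY DECISION

### 3.1 Competitive formulation

Fix $k,\epsilon,\delta$. Call a channel $K$ *$A$-competitive* if

$$U_\epsilon(K,\mathcal A)\le A\left(U^\star_{\epsilon,\delta}(\mathcal A)+\frac1n\right)\qquad\text{for every decision problem }\mathcal A .$$

The decoder may depend on the problem, but the channel may not. The channel is allowed to exceed the budget $\delta$, and we ask by how much it must.

**Theorem 2** (Cost of an unknown decision). *Let $m=\min\{\sqrt k,n\}$.*

*(i) For a universal constant $A_0$, the release $\mathsf C_{\lceil nm\rceil}$ is $A_0$-competitive. Its excess disclosure is at most $\delta\sqrt m$.*

*(ii) For every $A\ge1$ there are $c_A,m_A>0$ such that, if $m\ge m_A$, every $A$-competitive channel satisfies*

$$\mathfrak L_\epsilon(K)\ge\min\left\{\frac14,\ \frac{c_A\,\delta\sqrt m}{\log m}\right\}.$$

*Under the same condition, $\mathsf C_N$ is $A$-competitive only if $N\ge c_A\,nm/\log^2m$.*

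Both parts follow from bounds for a general integer $N\ge n$ (Appendix A.7). These are stated in terms of

$$d=\min\{k-1,N\},\qquad\kappa=\frac{n\sqrt d}{N}.\tag{2}$$

### 3.2 Decoding sampled counts

**Theorem 3** (Counts against an arbitrary release). *For every decision problem and every integer $N\ge n$,*

$$U_\epsilon(\mathsf C_N,\mathcal A)\le C\left[(1+\kappa)\,U^\star_{\epsilon,\delta}(\mathcal A)+\frac{1+\kappa^2}{n}\right].$$

Read from right to left, this is a lower bound on the regret of every release within the budget.

The proof converts a competing release into a decoder for counts. Applying that release directly to the empirical frequencies is not enough, because it may reveal its input exactly with probability $\delta$. Our decoder deletes a random fraction $\theta$ of the labels and keeps only the probability mass that persists under a fixed share of these deletions. Stability ensures that enough mass remains when $\theta$ is of order $\min\{1,N/(nd)\}$.

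The influences of individual labels on each retained weight have Euclidean norm $O(\theta^{-1/2})$. A stable release with small regret also forces the Bayes risk to be nearly affine over short distances. Nearly optimal actions therefore have similar losses. Combining these facts bounds the main leave-one-out error by a multiple of the competitor's regret. Appendices A.1–A.3 give the proof.

### 3.3 Why no fixed release avoids the cost

**Theorem 4** (A problem that separates releases). *There is a universal $C_0$ with the following property. Let $N\ge n$ be an integer with $\kappa\ge C_0\log(2d)$. For every $N$-stable channel $K$, there is a decision problem with*

$$U_\epsilon(K,\mathcal A)\ge\frac{c\,\kappa^2}{n},\qquad U^\star_{\epsilon,\delta}(\mathcal A)\le\frac{C\kappa\log(2d)}{n}.$$

For this problem with $K=\mathsf C_N$, the two sides of Theorem 3 agree within a factor $O(\log d)$.

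The recipient chooses from a list of random sets of classes. It pays if the label falls in the chosen set, and it also pays a fee proportional to the logarithm of the set's position in the list. At any fixed forecast, the Bayes risk is likely to be close to a smooth concave function. A release chosen independently of the list leaves uncertainty about $d$ coordinates and pays for the curvature in each.

A holder who knows the list can release a nearly optimal action. After choosing a suitable cost threshold, polynomially many actions lie below it at every forecast. Together they resemble independent draws of a set whose membership indicators depend only weakly on the forecast. A truncated exponential weighting of these actions has low regret and changes slowly. Appendices A.4–A.6 give the proof.

## 4 EQUAL DISCLOSURE BUDGETS

Theorem 2 asks how much extra disclosure restores the recipient's performance. If both releases must respect the same budget, their regrets can differ polynomially.

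**Corollary 5** (Constant against vanishing regret). *Suppose $n$ exceeds a universal constant and $k\ge n+2$. For every channel with $\mathfrak L_\epsilon(K)\le\delta$, there is a decision problem with*

$$U_\epsilon(K,\mathcal A)\ge c,\qquad U^\star_{\epsilon,\delta}(\mathcal A)\le\frac{C\log n}{\sqrt n}.$$

*Proof.* Apply Proposition 1 and Theorem 4 with $N=\lceil n\rceil$. Then $d=N$ and $\sqrt{n/2}\le\kappa\le\sqrt n$. ∎

The corollary covers sampled counts, noise added after any transformation, and every other channel within the budget.

## 5 RELATED WORK

**Excess disclosure.** The closest work is Anonymous (2027), which supplies the disclosure criterion, the count release, the simulation bound (1), and the two-point argument. It treats log loss and squared error, and its optimality statement for counts fixes the number of classes. Our comparison is uniform in the number of classes and covers every bounded decision problem.

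**One release for many recipients.** Under differential privacy, the geometric mechanism for a single count is simultaneously optimal for broad classes of Bayesian and minimax recipients (Ghosh et al., 2012; Gupte & Sundararajan, 2010). Exact simultaneous optimality fails for histograms (Brenner & Nissim, 2014). Theorem 2 quantifies the corresponding failure for excess disclosure. U-calibration also seeks forecasts that serve unknown decisions, in an online setting without a disclosure constraint (Kleinberg et al., 2023; Frongillo et al., 2026).

**Stability and learning.** Stable approximate minimizers of empirical risk generalize (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010; Bassily et al., 2016). Applied to a release with regret $U$, the total-variation form of this argument gives a decoder with regret $U+O(\delta+\sqrt{n/N})$ on exact forecasts. Even without the term $\delta$, an additive error of $1/n$ would require $N$ of order $n^3$. Theorem 3 removes that term and needs at most $\lceil n^2\rceil$ labels, at the cost of a constant factor on $U$. Inequality (6) below is a form of the bagging bound of Soloff et al. (2024). Bun et al. (2023) prove a different quadratic comparison, between private and replicable algorithms that both receive samples.

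**Random lists and selection.** The logarithmic fee in our example comes from the Poisson functional representation (Li & El Gamal, 2018). Using a random list to imitate a channel is the idea behind soft covering (Cuff, 2013). Our selection rule truncates the exponential mechanism (McSherry & Talwar, 2007), and Epasto et al. (2020) study other Lipschitz rules with sparse support. The coordinatewise testing step follows Assouad (1983).

## 6 DISCUSSION

The additive $1/n$ is often absorbed by the regret. Suppose $2B(q)-B(q+v)-B(q-v)\ge g$ for probability vectors $q$ and $q\pm v$ with $|v_i|\le q_i/2$. Then (5) below gives $U^\star_{\epsilon,\delta}\ge cg/n$. Classification loss and half the Brier score satisfy this with $g\ge1/8$ for every $k$. We do not know whether the additive term can be removed in general. Theorem 3 does not cover unbounded recipient losses, including log loss.

The separating problem can have exponentially many actions, and we make no claim that the decoder or the tailored release is efficient. The separation is a worst case over problems and need not occur for a particular familiar score. The logarithmic gaps in Theorem 2 remain open.

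## 7 CONCLUSION

For bounded decisions and $\sqrt\epsilon\le\delta\le1/4$, any release within the disclosure budget is matched by $\min\{n\sqrt k,n^2\}$ sampled labels, up to a constant factor in regret and an additive $O(1/n)$. This number is sharp up to logarithms. Knowing the recipient's decision can therefore yield a polynomial improvement over sampling. Among releases that must compete on every decision, sampled counts have nearly the least possible excess disclosure.

## REFERENCES

Anonymous. Releasing predicted probabilities: Sharp limits on excess disclosure. Under review at *ICLR*, 2027.

P. Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences de Paris*, 296, 1983.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

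H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. *SIAM Journal on Computing*, 43(5), 2014.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11), 2013.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. In *NeurIPS*, 2020.

R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.

A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6), 2012.

M. Gupte and M. Sundararajan. Universally optimal privacy mechanisms for minimax agents. In *PODS*, 2010.

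R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. In *COLT*, 2023.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

## A PROOFS

For nonnegative vectors $x,x'$ and a real vector $v$ that vanishes wherever $x$ does, write

$$|x|=\sum_ix_i,\qquad h(x,x')=\|\sqrt x-\sqrt{x'}\|_2,\qquad\|v\|_x^2=\sum_{i:\,x_i>0}\frac{v_i^2}{x_i}.$$

For probability vectors, $h^2\le D_{\rm KL}$. Hence $\mathbb Eh^2(Q^\star,\widehat Q)\le\epsilon$ on $\mathcal E_\epsilon$.

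The sine of the angle between $\sqrt x$ and $\sqrt{x'}$ is at most $h(x,x')/\sqrt{|x|}$. Therefore, for $x\ne0$ and $N\ge1$,

$$h^2(x,x')\le\frac{|x|}{200N}\quad\Longrightarrow\quad x'\ne0\ \text{ and }\ \alpha\Big(\frac x{|x|},\frac{x'}{|x'|}\Big)\le\frac1{8\sqrt N}.\tag{3}$$

### A.1 A stable release limits the curvature of the Bayes risk

In A.1–A.3, fix a channel with disclosure at most $\delta$ and a decoder with worst-case regret $U$. Let $K_q(a)$ be the probability that together they choose $a$ from forecast $q$. This kernel is $n$-stable by Proposition 1.

Extend $B$ and $D$ to nonnegative vectors by the same formulas, and put $K_x=K_{x/|x|}$. Since $D(x,a)=\max_b\langle a-b,x\rangle$, regret is convex, positively homogeneous, and $1$-Lipschitz in $\ell_1$. Constant exact forecasts give $\sum_aK_x(a)D(x,a)\le U|x|$.

Discard the actions with large regret by setting

$$\bar K_x(a)=K_x(a)\,\mathbf 1\{D(x,a)\le8U|x|\},\qquad\bar K_0=0.$$

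By Markov's inequality, this removes mass at most $1/8$ when $x\neq0$. Stability and (3) give, for $x\ne0$,

$$h^2(x,x')\le\frac{|x|}{200n}\quad\Longrightarrow\quad\sum_a\min\{\bar K_x(a),\bar K_{x'}(a)\}\ge\frac14.\tag{4}$$

**Lemma A1.** *Let $x\ne0$ and $a\in\mathcal A$.*

*(a) If $|v_i|\le x_i/2$ for all $i$, then $D(x+v,a)\le2D(x,a)+CU(|x|+n\|v\|_x^2)$.*

*(b) If $|v_i|\le x_i$ for all $i$ and $b$ is optimal at $x$, then*

$$\langle a-b,v\rangle\le\big(D(x,a)+16U|x|\big)\big(1+20\sqrt{n/|x|}\,\|v\|_x\big).$$

*Proof.* Put $\Gamma(x,v)=2B(x)-B(x+v)-B(x-v)$. Call $v$ *small at $x$* if $|v_i|\le x_i$ for all $i$ and $\|v\|_x^2\le|x|/(400n)$.

For small $v$, choose its sign so that $|x+v|\ge|x|$. Then $h^2(x+v,x-v)\le2\|v\|_x^2\le|x+v|/(200n)$. By (4), some action $a'$ has $D(x\pm v,a')\le8U|x\pm v|$ for both signs. Adding these inequalities and using $\langle a',x\rangle\ge B(x)$ gives $\Gamma(x,v)\le16U|x|$.

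For (a), let $s=\lceil\max\{1,40\sqrt{n/|x|}\,\|v\|_x\}\rceil$ and $y_l=x+lv/s$ for integers $|l|<s$. We have $x/2\le y_l\le3x/2$, and $v/s$ is small at $y_l$. Summing second differences gives

$$\Gamma(x,v)=\sum_{|l|<s}(s-|l|)\,\Gamma(y_l,v/s)\le24s^2U|x|\le CU(|x|+n\|v\|_x^2).\tag{5}$$

Now use $D(x+v,a)+D(x-v,a)=2D(x,a)+\Gamma(x,v)$ and $D\ge0$.

For (b), add $\langle a,x-v\rangle\ge B(x-v)$ and $\langle b,x+v\rangle\ge B(x+v)$. This gives $\langle a-b,v\rangle\le D(x,a)+\Gamma(x,v)$. Apply this inequality to $v/(1+20\sqrt{n/|x|}\,\|v\|_x)$, which is small at $x$. ∎

### A.2 The decoder on exact forecasts

Set

$$\theta=\min\Big\{\frac1{200},\frac N{2000\,nd}\Big\}.$$

Let $x$ be the count vector of $N$ or $N+1$ labels. Obtain $x'$ by deleting each label independently with probability $\theta$. Below, integrals are over $(a,t)\in\mathcal A\times(0,1)$, with counting measure times Lebesgue measure. Define

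$$P_x(a,t)=\Pr\{\bar K_{x'}(a)>t\},\qquad w_x=\big[P_x-\tfrac1{16}\big]_+,\qquad Z_x=\int w_x.$$

Note that $\int P_x=\mathbb E\sum_a\bar K_{x'}(a)\le1$.

**Lemma A2.** *We have $1/8\le Z_x\le1$.*

*Proof.* The upper bound follows from $w_x\le P_x$. The vector $x$ has at most $\min\{k,|x|\}\le2d|x|/N$ nonzero coordinates. Thus

$$\mathbb Eh^2((1-\theta)x,x')\le\sum_{i:\,x_i>0}\frac{{\rm Var}(x_i')}{(1-\theta)x_i}\le\frac{2\theta d|x|}N .$$

By Markov's inequality, the pair $((1-\theta)x,x')$ satisfies the hypothesis of (4) with probability at least $3/4$. Also $\bar K_{(1-\theta)x}=\bar K_x$. The set $\{(a,t):t<\bar K_x(a)\}$ has measure at most one, and the integral of $P_x$ over it is

$$\mathbb E\sum_a\min\{\bar K_x(a),\bar K_{x'}(a)\}\ge\frac3{16}.$$

Hence $Z_x\ge3/16-1/16$. ∎

Given the counts $x$ of $N$ labels, the decoder draws $(a,t)$ with density $\pi_x=w_x/Z_x$ and returns $\hat a=a$.

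**Lemma A3.** *If the $N$ labels are drawn independently from $q$, then*

$$\mathbb ED(q,\hat a)\le C\big[(1+\kappa)U+(1+\kappa^2)/n\big].$$

*Proof.* Draw $Y_1,\dots,Y_{N+1}$ independently from $q$. Let $x$ be their count vector, let $x^j=x-e_{Y_j}$, and let $b$ be optimal at $x$. Each $x^j$ is independent of $Y_j$, and concavity gives $\mathbb EB(x)\le(N+1)B(q)$. Therefore

$$\mathbb ED(q,\hat a)\le\frac{\mathbb E\,\Sigma}{N+1},\qquad\Sigma=\int\sum_j\pi_{x^j}(a,t)\,(a-b)_{Y_j}.$$

We bound $\Sigma$ for each fixed sample.

*Influence of one label.* Fix $(a,t)$. Let $\xi_j$ indicate deletion of label $j$ from $x$, let $F=\{\bar K_{x'}(a)>t\}$, and put $\gamma_j=P_{x^j}-P_x$. Since $\Pr(F\mid\xi_j=1)=P_{x^j}$, we have $\mathbb E[\mathbf 1_F(\xi_j-\theta)]=\theta\gamma_j$. The variables $\xi_j-\theta$ are orthogonal with variance at most $\theta$. Bessel's inequality gives

$$\sum_j\gamma_j^2\le P_x/\theta.\tag{6}$$

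Let $G=\{(a,t):P_x(a,t)\ge1/32\}$. Its measure is at most $32$.

*Outside $G$.* Here $w_x=0$ and $w_{x^j}\le[\gamma_j-1/32]_+\le8\gamma_j^2$. By (6),

$$\sum_j\int_{G^c}w_{x^j}\le8/\theta.\tag{7}$$

Losses lie in $[0,1]$ and $Z_{x^j}\ge1/8$, so $G^c$ contributes at most $64/\theta$ to $\Sigma$.

*Actions in $G$ are nearly optimal.* Fix $(a,t)\in G$ and put $\bar x=\mathbb E[x'\mid F]$. On $F$ we have $D(x',a)\le8U|x'|$, so convexity gives $D(\bar x,a)\le8U|\bar x|$. Moreover,

$$v:=(1-\theta)x-\bar x=\sum_j\frac{\theta\gamma_j}{P_x}e_{Y_j}.$$

Thus $|v_i|\le32\theta x_i\le0.16\,x_i$, which implies $\bar x\ge x/2$ and $|v_i|\le\bar x_i/2$. Cauchy–Schwarz and (6) give $\|v\|_{\bar x}^2\le2\theta/P_x\le1$. Applying Lemma A1(a) at $\bar x$ and using $n\le N$, we obtain

$$D(x,a)\le CUN.\tag{8}$$

*Contribution of $G$.* We have

$$|Z_{x^j}-Z_x|\le\int_G|\gamma_j|+\int_{G^c}w_{x^j}.$$

The square of the first term is at most $32\int\gamma_j^2$. The second term is at most one, so it bounds its own square. Equations (6) and (7) now give $\sum_j(Z_{x^j}-Z_x)^2\le80/\theta$.

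Put $\rho_j=\pi_{x^j}-\pi_x$. Lemma A2 gives $|\rho_j|\le8$ and $|\rho_j|\le8|\gamma_j|+64|Z_{x^j}-Z_x|$. Hence $\sum_j\rho_j^2\le C/\theta$ at every $(a,t)$. The vector $v'=\frac18\sum_j\rho_je_{Y_j}$ therefore satisfies $|v_i'|\le x_i$ and $\|v'\|_x^2\le C/\theta$. By (8) and Lemma A1(b), the integrand of $\Sigma$ on $G$ is

$$\pi_xD(x,a)+8\langle a-b,v'\rangle\le CUN\Big(1+\sqrt{\frac n{N\theta}}\Big).$$

Combining the two contributions gives

$$\mathbb ED(q,\hat a)\le CU\Big(1+\sqrt{\frac n{N\theta}}\Big)+\frac C{N\theta}.$$

Finally, $1/(N\theta)\le200/N+2000\,nd/N^2\le C(1+\kappa^2)/n$. ∎

### A.3 Inexact forecasts and proof of Theorem 3

For probability vectors $p,q$, let $v_i$ be $p_i-q_i$ clipped to $[-q_i/2,q_i/2]$. If no clipping occurs, then $v_i^2/q_i\le5(\sqrt{p_i}-\sqrt{q_i})^2$. Otherwise both $v_i^2/q_i$ and $|p_i-q_i-v_i|$ are at most $|p_i-q_i|\le10(\sqrt{p_i}-\sqrt{q_i})^2$. Here $0/0=0$.

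Thus $\|v\|_q^2$ and $\|p-q-v\|_1$ are at most $10h^2(p,q)$. By Lemma A1(a), every action satisfies

$$D(p,a)\le2D(q,a)+CU\big(1+nh^2(p,q)\big)+10h^2(p,q).$$

Take $p=Q^\star$, $q=\widehat Q$, and $a=\hat a$. Apply Lemma A3 conditionally on $\widehat Q$, and use $\mathbb Eh^2\le\epsilon\le1/n$. This gives the claimed bound with $U$ in place of $U^\star_{\epsilon,\delta}(\mathcal A)$. Taking the infimum over competing channels and decoders proves Theorem 3. ∎

### A.4 A random decision problem

Assume the hypotheses of Theorem 4, and set

$$M=400N,\qquad\eta=\frac n{120^2M},\qquad\Lambda=d^8,\qquad J=\lceil\Lambda e^{2\eta d}\rceil .$$

We have $\eta<1/400$ and $\kappa\le\sqrt d$, and $\eta d$ is a fixed multiple of $\kappa\sqrt d$. Taking $C_0$ large therefore ensures that $d$ exceeds any required universal constant and that

$$\eta d\ge128\,(2+\log\Lambda).\tag{9}$$

Let $\mu$ be the law of $d$ independent ${\rm Bernoulli}(\eta)$ variables. Draw $f_1,\dots,f_J$ independently from $\mu$, and extend them by zeros to $k$ coordinates. Action $j$ has losses

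$$a_j(y)=\frac12\Big(f_j(y)+\frac{\log j}M\Big).$$

They lie in $[0,1]$ because $\log J\le d\le M$. For $x\in\mathbb R_+^d$, put $r_j(x)=\langle f_j,x\rangle+\log j$. The expected loss of action $j$ under $q$ is $r_j(Mq_1,\dots,Mq_d)/(2M)$.

Define

$$\psi(s)=-\log(1-\eta+\eta e^{-s}),\qquad\Psi(x)=\sum_{i\le d}\psi(x_i),\qquad g(x)=\nabla\Psi(x).$$

Direct calculation gives $0\le\Psi\le2\eta d$ and $0\le g_i(x)\le2\eta e^{-x_i}$. Also $\psi''=-\psi'(1-\psi')$, so $|\psi''|\le1$ everywhere and $\psi''\le-\eta/4$ on $[0,1]$.

The function $L_x(f)=e^{\Psi(x)-\langle f,x\rangle}$ is the density, relative to $\mu$, of the product Bernoulli law $\mu_x$ with mean $g(x)$. For $s>0$, let

$$I_s(x)=\{j\le J:\ r_j(x)\le\Psi(x)+\log s\}=\{j\le J:\ j\le sL_x(f_j)\}.$$

For every nonnegative function $\varphi$,

$$\mathbb E\sum_{j\in I_s(x)}\varphi(f_j)=\mathbb E_\mu\big[\min\{J,\lfloor sL_x\rfloor\}\,\varphi\big]\le s\,\mathbb E_{\mu_x}\varphi.\tag{10}$$

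If $s\le\Lambda$, then $sL_x\le J$, and the same identity gives $\mathbb E|I_s(x)|\ge s-1$.

**Lemma A4.** *With probability at least $3/4$, the following hold for all $x\in[0,d]^d$ and all $v$ that vanish wherever $x$ does:*

$$|I_{\Lambda/2}(x)|\ge\frac\Lambda5,\qquad|I_\Lambda(x)|\le3\Lambda,\qquad\sum_{j\in I_\Lambda(x)}\langle f_j-g(x),v\rangle^2\le16\Lambda\eta\|v\|_x^2.$$

*Proof.* The grid of spacing $d^{-4}$ in $[0,d]^d$ has at most $e^{6d\log d}$ points. At a grid point $y$, consider $|I_{\Lambda/4}(y)|$, $|I_{2\Lambda}(y)|$, and the entries of the $d\times d$ matrix

$$H(y)=\sum_{j\in I_{2\Lambda}(y)}(f_j-g(y))(f_j-g(y))^{\top}.$$

Each is a sum of independent terms of absolute value at most one. By (10), the total variance is at most $2\Lambda$. Bernstein's inequality bounds the probability of a deviation exceeding $\Lambda d^{-3}$ by $2\exp(-\Lambda d^{-6}/6)=2e^{-d^2/6}$. For large $d$, a union bound excludes all these deviations with probability at least $3/4$. On that event, (10) gives

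$$|I_{\Lambda/4}(y)|\ge\Lambda/5,\qquad|I_{2\Lambda}(y)|\le3\Lambda,\qquad H(y)\preceq2\Lambda\,{\rm diag}\,g(y)+\Lambda d^{-2}\,{\rm Id}.$$

Given $x$, choose a grid point $y$ with $\|x-y\|_\infty\le d^{-4}$. Each $r_j-\Psi$ is $1$-Lipschitz in $\ell_1$, so $I_{s/2}(y)\subset I_s(x)\subset I_{2s}(y)$. The two cardinality bounds follow.

For the last bound, note that $g_i(y)x_i\le2\eta e^{-y_i}(y_i+1)\le2\eta$. Since $x_i\le d$ and $\eta d\ge1$, we also have $d^{-2}\|v\|_2^2\le\eta\|v\|_x^2$. Hence

$$v^\top H(y)v\le5\Lambda\eta\|v\|_x^2,\qquad\langle g(x)-g(y),v\rangle^2\le d^{-7}\|v\|_2^2\le\eta\|v\|_x^2.$$

The required sum is at most $2v^\top H(y)v+6\Lambda\langle g(x)-g(y),v\rangle^2$, which proves the claim. ∎

### A.5 A release designed for the problem

Fix any list satisfying Lemma A4. For a forecast $q$, put $x_i=\min\{Mq_i,d\}$ for $i\le d$. Define

$$w_j(x)=\left[\exp\Big(\frac{\Psi(x)+\log\Lambda-r_j(x)}{\sqrt d}\Big)-1\right]_+,\qquad W(x)=\sum_jw_j(x).$$

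The channel $K^\dagger$ releases $j$ with probability $w_j/W$, and the recipient takes action $j$. Each $j\in I_{\Lambda/2}(x)$ has $w_j\ge(\log2)/\sqrt d$, so

$$W(x)\ge\Lambda/(8\sqrt d).\tag{11}$$

*Disclosure.* For $j\in I_\Lambda(x)$, (9) gives

$$\langle f_j,x\rangle\le\Psi(x)+\log\Lambda\le3\eta d.\tag{12}$$

Also $\langle g(x),x\rangle\le\eta d$. Since $(f_j(i)-g_i)^2\le f_j(i)+g_i$, Cauchy–Schwarz gives $|\langle f_j-g(x),v\rangle|\le2\sqrt{\eta d}\,\|v\|_x$ for these $j$.

Join $x,x'\in[0,d]^d$ by the path $x(t)$, $0\le t\le1$, whose coordinatewise square root is affine. Along it, $\|\dot x\|_{x(t)}\le2h(x,x')$. The weights are Lipschitz in $t$, and almost everywhere

$$|\dot w_j|\le\frac{w_j+1}{\sqrt d}\,|\langle f_j-g,\dot x\rangle|\,\mathbf 1\{j\in I_\Lambda(x(t))\}.$$

For the part containing $w_j$, use the preceding uniform bound. For the other part, use Cauchy–Schwarz, Lemma A4, and (11). This yields

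$$\frac1W\sum_j|\dot w_j|\le\Big(2\sqrt\eta+\frac8\Lambda\sqrt{3\Lambda\cdot16\Lambda\eta}\Big)\|\dot x\|_{x(t)}\le58\sqrt\eta\,\|\dot x\|_{x(t)} .$$

The left side bounds the speed of $(w_j/W)_j$ in total variation. Clipping does not increase $h$, so integration gives

$${\rm TV}(K^\dagger_p,K^\dagger_q)\le116\sqrt{\eta M}\,h(p,q)\le\sqrt n\,h(p,q).$$

By (1), $\mathfrak L_\epsilon(K^\dagger)\le\sqrt{n\epsilon}=\delta$.

*Regret on exact forecasts.* By (12) and $3\eta d<d$, the sets indexed by $I_\Lambda(x)$ avoid all clipped coordinates. Undoing the clipping leaves their costs unchanged and can only increase other costs. Since $I_\Lambda(x)$ is nonempty, it contains an optimal action for $q$.

The law on $I_\Lambda(x)$ proportional to $e^{-r_j/\sqrt d}$ has mean cost at most $\min_jr_j+\sqrt d\log|I_\Lambda(x)|$, because its entropy is at most $\log|I_\Lambda(x)|$. Our release reweights this law by $w_j/(w_j+1)$. That factor decreases with $r_j$, so the mean cost cannot increase. Hence

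$$\mathbb E_{j\sim K_q^\dagger}D(q,a_j)\le\frac{\sqrt d\log(3\Lambda)}{2M}.$$

*Regret on inexact forecasts.* Put $\beta=3\eta d/M\le nd/N^2$, and let $h=h(p,q)$. An action released at $q$ has $\langle f_j,q\rangle\le\beta$ by (12). The triangle inequality gives $\sqrt{\langle f_j,p\rangle}\le\sqrt{\langle f_j,q\rangle}+h$. Its expected loss therefore rises by at most $\sqrt\beta h+h^2/2$ when $q$ is replaced by $p$. The same argument applies to an optimal action for $p$ when $p$ is replaced by $q$. Thus

$$D(p,a_j)\le D(q,a_j)+2\sqrt\beta\,h+h^2 .$$

Take $p=Q^\star$ and $q=\widehat Q$, and use $\mathbb Eh^2\le1/n$. Since $\sqrt d/N=\kappa/n$ and $\kappa\ge1$,

$$U^\star_{\epsilon,\delta}(\mathcal A)\le\frac{\sqrt d\log(3\Lambda)}{2M}+\frac{2\sqrt d}N+\frac1n\le\frac{C\kappa\log(2d)}n .$$

### A.6 The fixed release and proof of Theorem 4

Let $K$ be the given $N$-stable channel. Draw $\zeta$ uniformly from $\{0,1\}^d$. Let $Q^\star=\widehat Q$ assign mass $\zeta_i/M$ to class $i\le d$ and the remaining mass to class $k$. Let $R\sim K_{\widehat Q}$ and $\bar\zeta=\mathbb E[\zeta\mid R]$. The law of $(\zeta,\bar\zeta)$ does not depend on the random list.

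Changing one bit of $\zeta$ moves the forecast by squared Hellinger distance at most $2/M=1/(200N)$. Fix the other bits. By (3) and stability, the two possible laws of $R$ have common mass at least $1/2$. Since $z^2+(1-z)^2\ge1/2$ for all $z$, it follows that $\mathbb E(\zeta_i-\bar\zeta_i)^2\ge1/8$. The bound $\psi''\le-\eta/4$ on $[0,1]$ now gives

$$\mathbb E[\Psi(\bar\zeta)-\Psi(\zeta)]\ge\frac\eta8\sum_i\mathbb E(\zeta_i-\bar\zeta_i)^2\ge\frac{\eta d}{64}.\tag{13}$$

Write $r_*(x)=\min_jr_j(x)$. For fixed $x$ and $t\ge0$, (10) gives

$$\Pr\{r_*(x)\le\Psi(x)-t\}\le\mathbb E|I_{e^{-t}}(x)|\le e^{-t},$$

where the probability is over the list. Thus $[\Psi(x)-r_*(x)]_+$ has mean at most one. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the list satisfies

$$\mathbb E_{\bar\zeta}\,r_*(\bar\zeta)\ge\mathbb E\Psi(\bar\zeta)-2.$$

Fix a list that satisfies both this inequality and Lemma A4. The lemma gives $r_*(\zeta)\le\Psi(\zeta)+\log\Lambda$ for every $\zeta$.

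Given $R$, the least expected loss of any action is $r_*(\bar\zeta)/(2M)$. By (13) and (9), every decoder therefore has regret at least

$$\frac{\mathbb E[r_*(\bar\zeta)-r_*(\zeta)]}{2M}\ge\frac{\eta d/64-2-\log\Lambda}{2M}\ge\frac{\eta d}{256M}=\frac{c\,nd}{N^2}=\frac{c\,\kappa^2}n .$$

Appendix A.5 applies to the same list, which proves Theorem 4. ∎

### A.7 Proof of Theorem 2

For (i), let $N=\lceil nm\rceil\le2nm$. Then $\kappa\le\min\{n\sqrt k/N,\ n/\sqrt N\}\le1$, so Theorem 3 gives competitiveness. The disclosure is at most $\sqrt{N\epsilon/2}\le\delta\sqrt m$.

For (ii), constants with subscript $A$ depend only on $A$. We first show that if $K$ is $A$-competitive and $N$-stable for an integer $N\ge n$, and $m\ge2$, then

$$N\ge c_A\,nm/\log^2m.\tag{14}$$

Either $\kappa<C_0\log(2d)$, or Theorem 4 gives $c\kappa^2\le A(C\kappa\log(2d)+1)$. In both cases $\kappa\le C_A\log(2d)$. We may assume $N\le nm$. Then $d\le\min\{k,n^2\}=m^2$, so $\kappa\le C_A\log m$. If $d=k-1$, then $N=n\sqrt d/\kappa\ge c_Anm/\log m$. If $d=N$, then $N=n^2/\kappa^2\ge c_Anm/\log^2m$. This proves (14).

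Choose $m_A\ge2$ so that the right side of (14) exceeds $2n$ whenever $m\ge m_A$. No $n$-stable channel is then $A$-competitive, since such a channel is also $\lceil n\rceil$-stable. The claim about counts follows from Proposition 1 and (14).

Finally, let $K$ be $A$-competitive with $\delta'=\mathfrak L_\epsilon(K)\le1/4$. The preceding paragraph and Proposition 1 give $\delta'>\delta$. Applying Proposition 1 with budget $\delta'$ shows that $K$ is $N$-stable for $N=\lceil\delta'^2/\epsilon\rceil\le2\delta'^2/\epsilon$. Substituting in (14) and using $n\epsilon=\delta^2$ gives $\delta'\ge c_A\delta\sqrt m/\log m$. ∎
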